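# Batch and Noisy Expected Hypervolume Improvement in Polynomial Time for Independent Gaussian Predictions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected hypervolume improvement (EHVI) selects new evaluations in multiobjective optimization with expensive functions. It can be calculated exactly and quickly if a single candidate is uncertain and the current front is known. Batches of candidates and noisy evaluations make many points uncertain at once. For these one has had to choose between formulas with exponentially many terms and Monte Carlo integration.

This paper gives a deterministic algorithm for a fixed number $m\ge2$ of objectives and $q$ points whose coordinates are independent normal variables with arbitrary means and variances. It calculates their expected hypervolume to additive error $\varepsilon$, in normalized units, with $\tilde O(q^{m/2})$ real operations, where $\tilde O$ hides powers of $\log(q/\varepsilon)$. If every standard deviation is at least $1/\rho$, then $\tilde O(q+\rho^m)$ operations suffice. For $m\ge3$ both exponents are optimal for combinatorial algorithms under the clique hypothesis. In this sense uncertainty raises the exponent of hypervolume calculation from at most $m/3$ to exactly $m/2$. The method extends to correlated batches from Gaussian processes with fixed squared exponential kernels, a fixed bounded domain and a fixed positive nugget. Once the model is fitted, the cost is then almost linear in the batch size and subpolynomial in $1/\varepsilon$.

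## 1 Introduction

When objective values come from expensive experiments, a statistical model is commonly used to decide which experiment to run next. A Gaussian process predicts the outcome by a normal distribution. The EHVI [2] scores this prediction by the mean gain in the volume dominated by the Pareto front approximation.

Hupkens, Emmerich and Deutz [1] set out to make exact EHVI calculation fast enough to replace Monte Carlo integration. For one candidate and a known front this has largely been achieved [3, 4]. In applications, however, several candidates are often evaluated in parallel, or earlier results are noisy. The EHVI then involves many random points. To our knowledge, the exact expressions available for this case have exponentially many terms, and practical methods use sampling [6, 7]. With sampling, each additional correct digit multiplies the cost.

The main contribution of this paper is an algorithm whose cost is polynomial both in the number of uncertain points and in the number of correct digits. Consider $n$ known points and $q$ uncertain points with independent normal coordinates, in a fixed number $m$ of objectives. Let $T(n)$ be the cost of an ordinary hypervolume calculation. We obtain the expected hypervolume to additive error $\varepsilon$ in time
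$$\tilde O\big(q^{m/2}\,T(n/q)\big).$$
This is $\tilde O(n+q)$ for two objectives. For $m\ge3$ it is $\tilde O(n^{m/3}q^{m/6}+q^{m/2})$, and a reduction from clique detection shows that the exponent $m/2$ is conditionally optimal for combinatorial algorithms.

Independence holds, for example, when separately modelled alternatives are measured with normal noise. Predictions of a Gaussian process are correlated, and for arbitrary correlations high-precision calculation is #P-hard. We treat the case in which the common factors have rapidly decaying influence relative to the independent noise. It includes the squared exponential kernel with a positive nugget on a fixed bounded domain.

Section 2 contains the definitions and Section 3 discusses earlier work. Section 4 decomposes the integrand and gives a grid algorithm. Section 5 contains the algorithm for arbitrary variances, and Section 6 the lower bound. Section 7 treats correlated predictions, and Section 8 concludes.

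## 2 Preliminaries

All $m\ge2$ objectives are maximized and the reference point is $0$. For a finite set $P\subset\mathbb R^m$, let $\mathrm{DomSet}(P)$ be the set of $z\ge0$ with $z\le p$ for some $p\in P$. Its volume is $\mathrm{HV}(P)$. The number $m$ is fixed, and constants may depend on it.

We use the real RAM, with elementary functions and the standard normal distribution function $\Phi$ at unit cost. We write $\phi=\Phi'$ and $\bar\Phi=1-\Phi$. Let $T(n)\ge n+1$ be a nondecreasing bound on the time needed for the hypervolume of at most $n$ points. Up to logarithmic factors one can take $T(n)=n+1$ for $m\le3$, and $T(n)=(n+1)^{m/3}$ for $m\ge4$ by Chan's algorithm [5].

### 2.1 The Expected Hypervolume of Several Uncertain Points

Let $P$ consist of $n\ge0$ known points, and let $Y_1,\dots,Y_q$ be jointly normal random points. We scale the objectives so that all coordinates of $P$, all means and all standard deviations are at most $1$. Errors are measured in these units. Standard deviations may be zero.

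**Problem 1.** Given $P$, the distribution of the $Y_j$, and $0<\varepsilon<1$, calculate $\mathbb E\,\mathrm{HV}(P\cup\{Y_1,\dots,Y_q\})$ to within $\varepsilon$.

The EHVI of a batch is this value minus $\mathrm{HV}(P)$. The EHVI relative to a noisy front is the difference of two such values, with and without the candidates. In the *independent case*, all $qm$ coordinates $Y_{ji}\sim N(\mu_{ji},\sigma_{ji}^2)$ are independent.

Put $L=\lceil c_0\ln(2(n+q)/\varepsilon)\rceil$ for a sufficiently large constant $c_0$. The notation $\tilde O$ hides factors polynomial in $L$, and in $\log\rho$ where the parameter $\rho$ occurs.

### 2.2 Reduction to an Integral over the Unit Cube

Let $F(z)$ be the probability that no $Y_j$ satisfies $Y_j\ge z$. By Fubini's theorem, the expected hypervolume is the integral over $z\ge0$ of the probability that $z$ is dominated. By the Cauchy–Schwarz inequality, the region outside $[0,1+L]^m$ contributes at most
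$$\sum_j\mathbb E\Big[\mathbf 1\{\max_iY_{ji}>1+L\}\prod_iY_{ji}^+\Big]=O(qe^{-L^2/4}).$$
We discard that region and rescale the remaining cube to $\Omega=[0,1]^m$. It then suffices to calculate
$$V=\int_{\Omega\setminus\mathrm{DomSet}(P)}F(z)\,dz$$
to within $\varepsilon'=\varepsilon/(2(1+L)^m)$. In the independent case, keeping the same symbols for the rescaled parameters,
$$F(z)=\prod_{j=1}^q\Big(1-\prod_{i=1}^m\bar\Phi\Big(\frac{z_i-\mu_{ji}}{\sigma_{ji}}\Big)\Big).\tag{1}$$
For $\sigma_{ji}=0$ the tail probability means the indicator of $z_i\le\mu_{ji}$. Our algorithms for $V$ place no restriction on the means. Sets of measure zero are ignored throughout.

We will also integrate *product densities* $\prod_iw_i(z_i)$ over $C\setminus\mathrm{DomSet}(P)$, where $C$ is a box with lower corner $l$. The integral over $C$ is a product of one-dimensional integrals. If all $w_i\ge0$, the integral over $C\cap\mathrm{DomSet}(P)$ is an ordinary hypervolume: clip the points to $C$ and replace each coordinate $p_i$ by $\int_{l_i}^{p_i}w_i$. Signed $w_i$ are split into positive and negative parts. Given these one-dimensional integrals, a product density therefore costs $2^m$ hypervolume calculations.

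### 2.3 Tame Functions

The *local coordinates* of a box are obtained by mapping each of its sides affinely onto $[-1,1]$.

**Definition 1.** A function on a box is *tame* if, in local coordinates $u$, it extends holomorphically to the polydisc $|u_i|<4$ and has modulus at most $1$ there.

For a power series $g=\sum_\nu g_\nu u^\nu$ put $\|g\|=\sum_\nu|g_\nu|$. Given a degree bound $d$, let $[g]$ consist of the terms in which every exponent is below $d$. We use four facts.

1. A product of any number of tame functions is tame.
2. If $g$ is tame, Cauchy's estimate gives $|g_\nu|\le4^{-|\nu|}$. Hence $\|g\|\le2^m$ and $\|g-[g]\|=O(4^{-d})$.
3. The norm is submultiplicative, bounds $|g|$ on the box, and is not increased by truncation. Moreover $[fg]=[[f][g]]$.
4. Restriction to a sub-box is a substitution $u_i=\alpha u_i'+\beta$ with $\alpha>0$ and $\alpha+|\beta|\le1$. It preserves tameness and increases neither degrees nor the norm.

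Multiplying or restricting truncated series takes $d^{O(1)}$ time.

## 3 Related Work

For one candidate, Hupkens et al. [1] gave algorithms with running times $O(n^2)$ for $m=2$ and $O(n^3)$ for $m=3$. They observed that the improvement is multilinear on each grid cell, so the distribution in a cell can be replaced by its mass and its center of mass. Section 5 develops this observation with higher moments. Box decompositions later reduced both running times to $O(n\log n)$, see [3]. Deng et al. [4] expressed the EHVI as a single hypervolume improvement, using the change of coordinates recalled in Section 2.2, and gave analytic expressions for batches.

Daulton et al. [6] treat batches by inclusion–exclusion over $2^q-1$ subsets, combined with sampling. Their later method [7] allows noisy fronts and has polynomial cost per sample. It applies to arbitrary covariances, but retains the Monte Carlo error.

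The function $1-F$ is the attainment function of the random set [8]. Geometric work on expected volumes has mainly concerned fixed objects that are present with given probabilities [9]. The closest result is due to Fernández Goycoolea et al. [10]. They adapt Chan's algorithm for Klee's measure problem [5] to integrate a product of constant weights on $q$ boxes in $O(q^{m/2})$ time for $m\ge3$. We use the same cutting rule of Chan. Both algorithms remove slabs by rescaling one coordinate. That step is unavailable for (1), because the weight of a slab depends on all coordinates. Chan [11] also reduced clique detection to the measure of a union of general boxes. Our reduction has to work with boxes anchored at the reference point.

Among the analytic ingredients, merging moments is familiar from multipole methods and the fast Gauss transform [12]. Lemma 1 is related to the derivative bounds for smoothed high-dimensional maxima that go back to Bentkus [13]. The sparse interpolation in Section 7 follows Chkifa, Cohen and Schwab [14].

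## 4 Decomposition into Patches

### 4.1 A Bound on the Gaussian Factors

One might expect the polynomial degree needed to approximate (1) to grow in proportion to the number of factors. The following estimate prevents this.

**Lemma 1.** Let $x\le L$ be real and let $w$ be complex with $|w|\le1/(6mL)$. Then
$$|\bar\Phi(x+w)-\bar\Phi(x)|\le\frac{\bar\Phi(x)}{2m}.$$
Consequently, any list of at most $m$ such pairs $(x_i,w_i)$ satisfies $\big|1-\prod_i\bar\Phi(x_i+w_i)\big|\le1$.

*Proof.* Let $w'$ lie on the segment from $0$ to $w$. If $x<0$, then
$$|\phi(x+w')|\le(2\pi)^{-1/2}e^{1/72}<\tfrac12\le\bar\Phi(x).$$
If $0\le x\le L$, the Mills ratio inequality $\phi(x)\le(1+x)\bar\Phi(x)$ [15] gives
$$|\phi(x+w')|\le e^{1/6+1/72}\phi(x)\le3L\,\bar\Phi(x).$$
Integration along the segment proves the first claim.

Put $\Pi=\prod_i\bar\Phi(x_i)\in[0,1]$. The perturbed product differs from $\Pi$ by at most $((1+\frac1{2m})^m-1)\Pi\le\Pi$. Its distance from $1$ is therefore at most $(1-\Pi)+\Pi=1$. ∎

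**Definition 2.** A *patch* is a function on $\Omega$ that is tame on some box and equals $1$ outside that box. Its truncated series on any sub-box of that box must be computable in $d^{O(1)}$ time.

**Lemma 2.** In the independent case one can construct $O(qL^{2m})$ patches whose product differs from $F$ by at most $mqe^{-L}$. If $U$ is an integer with $\sigma_{ji}\ge24mL/U$ for all $i,j$, their boxes can be aligned with the uniform grid of mesh $1/U$.

*Proof.* For a coordinate with parameters $\mu,\sigma$, take the breakpoints $\mu+k\sigma/(24mL)$ for integers $|k|\le24mL^2$. In the aligned case, round them down to the grid. In both cases consecutive breakpoints are at most $\sigma/(12mL)$ apart.

Replace the tail probability by $1$ to the left of the first breakpoint, and by $0$ to the right of the last. This changes it by at most $\bar\Phi(L-1)\le e^{-L}$, and leaves it unchanged if $\sigma=0$. Thus $F$ changes by at most $mqe^{-L}$.

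The breakpoints of $Y_j$ divide $\Omega$ into $O(L^{2m})$ boxes. On each of them, the modified $j$th factor of (1) is either constant or one minus a product of at most $m$ tail probabilities. Their arguments are at most $L$ at the center of the box, and move by less than $1/(6mL)$ on the polydisc. So the factor is tame by Lemma 1. Its Taylor coefficients are obtained from $\phi$, $\Phi$ and the recurrence for Hermite polynomials. ∎

### 4.2 Multiplying Patches on a Grid

**Lemma 3.** Let a box be divided by a grid, not necessarily uniform, into $Z$ cells. Let $Q$ patches aligned with this grid be given, and let $d\ge c\log(2Z)$ for a sufficiently large constant $c$. For all cells, one can calculate truncated series within $2^{-d}$ in norm of the product of the patches, in total time $(Q+Z)d^{O(1)}$.

*Proof.* Build a balanced binary tree over the grid intervals in each direction. Call a product of $m$ tree nodes a *block*. There are at most $2^mZ$ blocks, and each patch splits into $O(\log^m(2Z))$ patches on blocks. Let $H^0_B$ be the product of those assigned to the block $B$. By Fact 3, $[H^0_B]$ can be calculated exactly.

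For $i=1,\dots,m$ define, on $B$,
$$H^i_B=H^{i-1}_B\,H^i_{B'},$$
where $B'$ arises from $B$ by replacing its $i$th node with the parent of that node. The second factor is omitted if the node is a root. For a grid cell $B$, the function $H^m_B$ is the product of $H^0$ over all blocks containing $B$. This is the required product.

All these functions are tame. If two tame functions are known to within $\eta\le1$, their truncated product is correct to within $O(\eta+4^{-d})$. The recurrence has depth $O(\log(2Z))$. So the final error is $(2Z)^{O(1)}4^{-d}\le2^{-d}$. ∎

This already gives a fast algorithm when the variances are not too small.

**Theorem 1.** For fixed $m\ge2$, suppose that the coordinates in Problem 1 are independent and have standard deviations at least $1/\rho$. Then the problem can be solved deterministically in time $\tilde O(q+\rho^mT(n))$.

*Proof.* After the rescaling of Section 2.2, Lemma 2 applies with $U=O(\rho L^2)$. Apply Lemma 3 with $Z=U^m$ and $d=\Theta(L+\log\rho)$. On each cell this gives a polynomial with at most $d^m$ terms, within $\varepsilon'$ of $F$. Each term is a product density and is integrated as in Section 2.2. ∎

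## 5 $\tilde O(q^{m/2})$-time Calculation for Arbitrary Variances

The grid through all breakpoints can have about $q^m$ cells. We avoid visiting them by dividing $\Omega$ recursively. Once a patch spans the current cell in all directions but one, it is absorbed into a short table of moments.

### 5.1 Tables of Moments

Let $C=\prod_iC_i$ be a box, and let $C_{-i}$ be the product of its sides other than $C_i$. A function $G$ on $C$ is *layered in direction $i$* if $C_i$ splits into finitely many intervals $I$ such that $G$ is tame on each $I\times C_{-i}$.

Let $J\subseteq C_i$ be any interval, with local coordinate $u$. It may contain many layers of $G$. Define the moments
$$M_{J,a}(y)=\frac1{|J|}\int_Ju^a\,G(t,y)\,dt,\qquad y\in C_{-i},\quad a=0,1,\dots$$
Each is an average of tame functions on $C_{-i}$ and is therefore tame. The cases $a=0,1$ describe the mass and the center of mass.

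A *table of accuracy $\delta$* for $G$ consists of a partition $\mathcal J$ of $C_i$ into intervals, and truncated series $\widehat M_{J,a}$ for $J\in\mathcal J$ and $a<d$, such that
$$\|\widehat M_{J,a}-M_{J,a}\|\le2^a\delta.\tag{2}$$
We always take $\delta\ge2^{m-d}$ and put $\widehat M_{J,a}=0$ for $a\ge d$. Then (2) holds for all $a$.

**Lemma 4.** The following operations take $d^{O(1)}$ time per interval.

(a) Restricting $C_{-i}$ to a sub-box, or merging adjacent intervals of $\mathcal J$. The accuracy remains $\delta$.

(b) Replacing $G$ by $HG$, where $H$ is tame on each $J\times C_{-i}$ and is given there by a truncated series $\widehat H$ with $\|\widehat H-H\|\le2^{-d}$. The accuracy becomes $O(\delta)$.

*Proof.* (a) Restriction is covered by Fact 4. Suppose $J$ is a union of intervals $J'$. On each $J'$ write $u=\alpha u'+\beta$, with $\alpha$ and $\beta$ depending on $J'$. Then
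$$M_{J,a}=\sum_{J'}\frac{|J'|}{|J|}\sum_{b=0}^a\binom ab\alpha^b\beta^{a-b}M_{J',b}.\tag{3}$$
With the tabulated values, each inner sum has error at most $(2\alpha+|\beta|)^a\delta\le2^a\delta$. The outer sum is an average.

(b) On $J\times C_{-i}$ write $H=\sum_bu^bH_b$, where $\|H_b\|\le2^m4^{-b}$. Write $\widehat H$ in the same way. The new moments are $\sum_bH_bM_{J,a+b}$, and we store the truncation of $\sum_{b<d}\widehat H_b\widehat M_{J,a+b}$. Before truncation the difference is
$$\sum_b(\widehat H_b-H_b)M_{J,a+b}+\sum_{b<d}\widehat H_b(\widehat M_{J,a+b}-M_{J,a+b}).$$
The first sum has norm at most $2^{m-d}\le\delta$. The second has norm at most
$$2^a\delta\sum_{b<d}2^b\|\widehat H_b\|\le2^a\delta\,(2^{m+1}+1).$$
The function $HG$ is again layered, so its moments are tame. Truncation therefore adds only $O(4^{-d})$. ∎

### 5.2 Calculation within a Final Cell

**Lemma 5.** For $i=1,\dots,m$, let $G_i$ be layered in direction $i$ on $C$, with a table of accuracy $\delta\le2^{-mL}$ on a partition $\mathcal J_i$. Assume $d\ge mL$. Let $P'\subset C$ be a finite set whose coordinates are endpoints of intervals of these partitions. Then $\int_{C\setminus\mathrm{DomSet}(P')}\prod_iG_i$ can be calculated with error
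$$O\big(4^{-L}+L^{m^2}2^{mL}\delta\big)\,\mathrm{Vol}(C)$$
in time $d^{O(1)}\big(T(|P'|)+\sum_i|\mathcal J_i|\big)$.

*Proof.* Let $v$ be the local coordinates of $C$. Expand $G_i$ in the coordinates other than the $i$th:
$$G_i(z)=\sum_{\nu:\ \nu_i=0}G_{i,\nu}(z_i)\,v^\nu,\qquad|G_{i,\nu}|\le4^{-|\nu|}.$$
Keeping only exponents below $L$ changes $\prod_iG_i$ by $O(4^{-L})$. Multiplying out leaves at most $L^{m^2}$ product densities. Their factors have the form $w_i(z_i)=G_{i,\nu}(z_i)v_i^a$ with $a<mL$, so $|w_i|\le1$.

The domain of integration is a union of cells of the grid $\mathcal J_1\times\dots\times\mathcal J_m$. We may therefore replace $w_i$ by its mean on each $J\in\mathcal J_i$. Write $v_i=\alpha u+\beta$ on $J$. The mean is the coefficient of $v^\nu$ in $\sum_b\binom ab\alpha^b\beta^{a-b}M_{J,b}$. As in (3), the table supplies it to within $2^{mL}\delta\le1$.

Using these approximate means changes each integral by $O(2^{mL}\delta)\mathrm{Vol}(C)$. The resulting products of step functions are integrated as in Section 2.2. ∎

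### 5.3 Algorithm Details and Complexity

Take the patches of Lemma 2 and call them *soft*. Let $Q=\Theta(qL^{2m})$ be an upper bound on their number. For every $p\in P$ with positive coordinates, add a *hard* patch that equals $0$ on $[0,p]$. Up to the error of Lemma 2, $V$ is the integral over $\Omega$ of the product of all patches.

A call of the algorithm receives a cell $C$, a list of patches, and tables for functions $G_i$ that are layered in the directions $i=1,\dots,m$. It maintains two invariants:

- On $C$, the integrand is $\prod_iG_i$ times the product of the listed patches.
- Every $i$th coordinate of a listed box that lies in $C_i$ is an endpoint in $\mathcal J_i$.

Initially $C=\Omega$, all patches are listed, $G_i=1$ and $\delta=2^{m-d}$.

Consider a box $B$ that meets the interior of $C$. A *ridge* of $B$ is a choice of two directions $i<k$ and of one endpoint of each of $B_i$ and $B_k$, lying in the interiors of $C_i$ and $C_k$ respectively. If $B$ has no ridge, it spans $C$ in all directions except at most one. We then call it a *slab* in that direction. A box containing $C$ counts as a slab in direction $1$.

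Put $h=\lfloor n/q\rfloor+1$. A ridge in directions $i,k$ has weight $2^{(i+k)/m}$ if its patch is hard, and $h$ times this weight if its patch is soft. Let $W$ be the total weight in the current cell. A call proceeds as follows.

1. Discard the boxes that miss the interior of $C$.
2. For each $i$, multiply the slabs in direction $i$ by Lemma 3, using the grid with cells $J\times C_{-i}$, $J\in\mathcal J_i$. Absorb the product into $G_i$ by Lemma 4(b), and remove these slabs from the list.
3. Merge intervals until every interior endpoint belongs to a remaining box.
4. If $W<h$, calculate the integral over $C$ by Lemma 5 and return it.
5. Otherwise cut $C$ in direction $1$, at a weighted median of the first coordinates of the ridges that involve this direction. If there is no such ridge, leave $C$ uncut. Restrict the tables, rename the directions $1,2,\dots,m$ as $m,1,\dots,m-1$, and return the sum of the recursive results.

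These steps preserve the invariants. In particular, the cut is at an endpoint in $\mathcal J_1$, so no interval of that table has to be split. After step 2 every listed box has a ridge. In step 4 the list therefore contains only hard patches, at most $n/q$ of them. Their upper corners, clipped to $C$, form the set $P'$ of Lemma 5.

**Theorem 2.** For fixed $m\ge2$, the independent case of Problem 1 can be solved deterministically in time $\tilde O(q^{m/2}\,T(n/q))$, for arbitrary means and variances.

*Proof.* We bound the weight as in [5]. Renaming multiplies the weight of a ridge that does not involve direction $1$ by $2^{-2/m}$. It multiplies the weight of every other ridge by $2^{1-2/m}$, but each child inherits at most half of the total weight of these ridges. Thus a cell at depth $t$ has weight at most $W_02^{-2t/m}$, where $W_0=\Theta(hQ)$ is a bound for the root.

The recursion consequently has depth at most $t^*=\frac m2\log_2Q+O(1)$, and it has $O(Q^{m/2})$ final cells.

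Each level worsens the accuracy of the tables by a constant factor. In the final cells, $\delta=Q^{O(1)}2^{-d}$. Choose $d=c_1L$ with a sufficiently large constant $c_1$. Since $\log(Q+n)=O(L)$, the hypotheses of Lemmas 3 and 5 hold. The final cells partition $\Omega$, so their errors sum to $O(4^{-L})$. Together with the error of Lemma 2, this is below $\varepsilon'$.

After step 3 a cell has at most $W$ boxes and $O(W+1)$ intervals. A call at depth $t$ therefore receives $O(W_02^{-2t/m})$ boxes and intervals. Apart from hypervolume calculations, it spends $\tilde O(1)$ time on each of them. As $m\ge2$, the total is
$$\tilde O\Big(\sum_{t\le t^*}2^tW_02^{-2t/m}\Big)=\tilde O(hQ^{m/2}).$$
The hypervolume calculations take $\tilde O(Q^{m/2}T(n/q))$ time. Finally, $Q=\tilde O(q)$ and $h\le T(n/q)$. ∎

## 6 A Lower Bound

The *combinatorial clique hypothesis* states that, for fixed $m\ge3$ and $\gamma>0$, no combinatorial algorithm detects an $m$-clique in an $N$-vertex graph in time $O(N^{m-\gamma})$. As usual, "combinatorial" is an informal restriction that excludes fast matrix multiplication and related methods. The algorithms above use none of these. The reduction below holds for all algorithms.

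**Theorem 3.** For fixed $m\ge3$, detecting an $m$-clique in an $N$-vertex graph reduces in $O(N^2)$ time to a constant number of independent instances of Problem 1. They have $n=0$, $q=O(N^2)$, $\varepsilon=N^{-O(1)}$, and standard deviations at least $1/\rho$ with $\rho=O(N\log N)$.

Hence, under the combinatorial clique hypothesis, no combinatorial algorithm solves the independent case with $n=0$ in time $\tilde O(q^{m/2-\gamma})$ or $\tilde O(q+\rho^{m-\gamma})$, for any $\gamma>0$.

*Proof.* Assume $N$ is large. Represent the vertex $a\in\{1,\dots,N\}$ by the interval with endpoints $a^-=(2a-1)/(2N)$ and $a^+=a/N$. Put
$$\sigma=\frac1{4N\lceil\ln N\rceil},\qquad\mu_0=\lceil2\sqrt{\ln N}\rceil.$$

Fix a pair of directions $e=\{i<k\}$. For each ordered pair $(a,b)$ of adjacent vertices and each pair of signs $s,t$, define a random point as follows. Its coordinates $i$ and $k$ have means $a^s$ and $b^t$ and standard deviation $\sigma$. Its other coordinates have mean $-\mu_0$ and standard deviation $1$. It dominates $z$ with probability $\kappa_ex^sy^t$, where
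$$x^s=\bar\Phi\Big(\frac{z_i-a^s}\sigma\Big),\qquad y^t=\bar\Phi\Big(\frac{z_k-b^t}\sigma\Big),\qquad\kappa_e(z)=\prod_{l\notin e}\bar\Phi(z_l+\mu_0).$$
Because $m\ge3$, we have $\kappa_e\le1/(2N^2)$ for all $z\ge0$. On $[0,1]^m$ we also have $\kappa_e\ge N^{-O(1)}$.

Let $A_e$ consist of the points with $s\ne t$, and $B_e$ of those with $s=t$. Let $F_{A_e}$ and $F_{B_e}$ be the products (1) for these two sets. For a single pair $(a,b)$,
$$(1-\kappa_ex^+y^-)(1-\kappa_ex^-y^+)-(1-\kappa_ex^+y^+)(1-\kappa_ex^-y^-)=\kappa_e\,\beta_a(z_i)\beta_b(z_k).$$
Here $\beta_a(z_i)=x^+-x^-$ is the probability that $N(z_i,\sigma^2)$ falls into $[a^-,a^+]$. Both products on the left lie in $[1-N^{-2},1]$, and there are fewer than $N^2$ pairs. Telescoping over the pairs gives
$$\tfrac14\kappa_eg_e\le F_{A_e}-F_{B_e}\le\kappa_eg_e,\qquad g_e(z)=\sum_{(a,b)\text{ adjacent}}\beta_a(z_i)\beta_b(z_k).\tag{4}$$
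The intervals are disjoint, so $0\le g_e\le1$.

Consider
$$S=\int_{z\ge0}\prod_e(F_{A_e}-F_{B_e})\,dz.$$
Expanding the product gives $2^{\binom m2}$ terms $\pm F$, one for each way of choosing $A_e$ or $B_e$ for every $e$. The signs sum to zero, so every $F$ may be replaced by $F-1$. Thus $S$ is a signed sum of $2^{\binom m2}$ expected hypervolumes, each of $O(N^2)$ independent points.

Suppose $a_1,\dots,a_m$ form a clique. On the box $\prod_i[a_i^-,a_i^+]$ every $\beta_{a_i}(z_i)$ is at least $1/3$, and hence every $g_e$ is at least $1/9$. The integrand of $S$ is nonnegative everywhere. So (4) gives $S\ge N^{-c}$ for a constant $c$.

Suppose there is no clique. Given $z$, let $a_i$ be the vertex whose interval is nearest to $z_i$. For some $e=\{i,k\}$, the vertices $a_i$ and $a_k$ are equal or not adjacent. All other intervals are at distance at least $1/(4N)$ from the respective coordinate. Therefore
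$$g_e\le\sum_{a\ne a_i}\beta_a(z_i)+\sum_{b\ne a_k}\beta_b(z_k)\le4\bar\Phi(\ln N).$$
Every direction lies outside some pair, so $\prod_e\kappa_e\le\prod_l\bar\Phi(z_l)$, whose integral is below $1$. Hence $S\le4\bar\Phi(\ln N)$, which decreases faster than any power of $N$. Accuracy $\varepsilon=N^{-c-1}$ distinguishes the two cases. ∎

For $q$ known points the hypervolume takes $\tilde O(q^{m/3})$ time when $m\ge3$. Under the hypothesis, uncertain points are thus strictly harder for combinatorial algorithms in every dimension $m\ge3$. For three objectives the exponent rises from $1$ to $3/2$.

## 7 Correlated Predictions

### 7.1 Common Factors of Decaying Influence

Suppose that
$$Y_{ji}=\mu_{ji}+\sigma_{ji}\Big(\eta_{ji}+\sum_{k=1}^K\lambda_{jik}\xi_k\Big),\qquad|\lambda_{jik}|\le Ak^{-p},\tag{5}$$
where all $\eta_{ji}$ and $\xi_k$ are independent standard normal variables. The number $K$ of common factors is unrestricted. Conditional on $\xi$ we are in the independent case. Lemma 1 allows us to integrate over $\xi$ with few nodes.

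**Theorem 4.** Fix $m\ge2$, $A>0$ and $p\ge14$. For the model (5), Problem 1 can be solved deterministically within the time bound of Theorem 2 multiplied by
$$\varepsilon^{-4/(p-4)}\exp\big(O(\sqrt L\log L)\big).$$
If all $\sigma_{ji}\ge1/\rho$, the bound of Theorem 1 may be used instead.

*Proof.* Let $V(\xi)$ be the value of $V$ conditional on $\xi$. It is an entire function of $\xi$, and we need $\mathbb EV(\xi)$. We first show that $|V|\le3$ on every polydisc with real center and radii
$$r_k=\frac{k^{p-2}}{12mAL}.$$
On such a polydisc the arguments of $\bar\Phi$ move by at most $\sum_kAk^{-p}r_k\le1/(6mL)$. Fix $z$ and $j$. If all arguments in the $j$th factor of (1) are at most $L$ at the center, that factor has modulus at most $1$ by Lemma 1. Otherwise we use $|\bar\Phi(x+w)|\le2\bar\Phi(x-1)$ for real $x$ and $|w|\le1$, which follows by integrating $\phi$ along a horizontal ray. The factor then has modulus at most $1+2^m\bar\Phi(L-1)\le1+1/q$. Hence $|F|\le3$, and so $|V|\le3$.

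Condition each $\xi_k$ on $|\xi_k|\le kL$. This changes the expectation by $O(e^{-L})$. Put $\theta_k=(k+1)^{-p/2}$, and divide $[-kL,kL]$ into as few equal intervals of length at most $\theta_kr_k$ as possible. Since $p\ge14$, their number is at most $\lceil O(L^2k^{-4})\rceil$. It equals $1$ for all but the first $O(\sqrt L)$ values of $k$. The range of $\xi$ is thereby divided into $\exp(O(\sqrt L\log L))$ boxes.

Fix one box. In direction $k$ choose the nodes $t_{k,0},t_{k,1},\dots$ with local coordinates $0,1,\frac12,\frac13,\dots$. Newton interpolation gives
$$V(\xi)=\sum_\nu V[\nu]\prod_k\prod_{l<\nu_k}(\xi_k-t_{k,l}),\tag{6}$$
where $V[\nu]$ is the tensor divided difference on the nodes $t_{k,0},\dots,t_{k,\nu_k}$. A divided difference is an average of $\partial^\nu V/\nu!$ over the box. By Cauchy's estimate, the term with index $\nu$ has modulus at most $3\theta^\nu$, where $\theta^\nu=\prod_k\theta_k^{\nu_k}$. The same estimate applies to the interpolation remainders, which justifies (6).

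Keep the indices in $\Lambda=\{\nu:\theta^\nu\ge\tau\}$. We have
$$\sum_\nu(\theta^\nu)^{4/p}=\prod_k\big(1-(k+1)^{-2}\big)^{-1}\le2.$$
It follows that $|\Lambda|\le2\tau^{-4/p}$ and that the omitted terms sum to at most $6\tau^{1-4/p}$. Choose $\tau$ so that this last bound equals $\varepsilon'/2$. Then $|\Lambda|=\tilde O(\varepsilon^{-4/(p-4)})$, and $|\nu|=O(L)$ on $\Lambda$.

The set $\Lambda$ is closed under decreasing a component. The retained terms therefore need $V$ only at the $|\Lambda|$ points $(t_{k,\nu_k})_k$. Each of these points has $O(L)$ nonzero coordinates, so its conditional means take $O(qL)$ time. The divided differences are formed one direction at a time, at cost $L^{O(1)}$ per index. The polynomials in (6) are integrated against the conditioned normal distribution in closed form, using $\phi$ and $\Phi$.

In local coordinates the nodes in use are $\Omega(L^{-2})$ apart. Errors in the values of $V$ are thus amplified by at most $|\Lambda|L^{O(L)}$. It suffices to calculate these values to within $e^{-cL^2}$ for a large constant $c$. This affects only the polylogarithmic factors in Theorems 1 and 2. ∎

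### 7.2 Gaussian Process Models

A *nugget* is an independent normal term added to every evaluation of a Gaussian process.

**Corollary 1.** Let the objectives be modelled by independent Gaussian processes with squared exponential kernels and positive nuggets on a bounded set $X\subset\mathbb R^D$. Let $Y_1,\dots,Y_q$ have the joint posterior predictive distribution at $q$ candidates, nuggets included. Fix $m$, $X$, and the kernel parameters and nuggets in the units of Problem 1. Then, for every $\gamma>0$, the batch EHVI can be calculated deterministically to within $\varepsilon$ in time
$$O\Big(\big(q+T(n)\big)\big((n+q)/\varepsilon\big)^\gamma\Big).$$
This excludes the regression itself, which must supply the posterior means and solve its linear system for $O((q/\varepsilon)^\gamma)$ further right-hand sides.

*Proof.* Consider one objective. After rescaling $X$, its kernel is a constant multiple of
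$$e^{-|x-x'|^2/2}=\sum_\alpha f_\alpha(x)f_\alpha(x'),\qquad f_\alpha(x)=e^{-|x|^2/2}\frac{x^\alpha}{\sqrt{\alpha!}}.$$
Absorb the constant into these functions and list them by total degree as $f_1,f_2,\dots$. The degree of $f_l$ grows like $l^{1/D}$, so $\sup_X|f_l|$ decreases faster than any power of $l$.

The centered process without the nugget is $\sum_l\zeta_lf_l$, with independent standard normal coefficients. After conditioning on the data, the coefficients have a covariance $\Sigma$ with $0\preceq\Sigma\preceq I$. Keep the exact posterior mean, and retain only the first $K$ centered coefficients. The omitted part has variance at most $\sum_{l>K}\sup_X f_l^2$.

The resulting change in hypervolume is at most the sum over $j$ of the volumes of the symmetric differences between the old and new boxes $[0,Y_j]$. By the Cauchy–Schwarz inequality, its expectation is $O(q)$ times the largest omitted standard deviation. Hence $K=O((q/\varepsilon)^{\gamma/3})$ suffices.

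The leading $K\times K$ block of $\Sigma$ is obtained from $K$ solutions of the regression system. Factor it as $RR^{\mathsf T}$ with $R$ lower triangular. Then $|R_{lk}|\le1$, and the retained random part is
$$\sum_{k=1}^K\xi_k\sum_{l=k}^KR_{lk}f_l(x).$$
For every $p$ the inner sum is $O(k^{-p})$, uniformly in $x$, $K$ and the data. Dividing by the standard deviation of the nugget gives the model (5), in $O(K^3+qK^2)$ time. Apply Theorem 4 with constant $\rho$ and sufficiently large $p$. ∎

### 7.3 Arbitrary Covariances

Some restriction on the correlations is needed for an algorithm that is polynomial in the number of digits. This follows from the hardness of volume calculation.

**Proposition 1.** For every fixed $m$, Problem 1 with arbitrary rational means and covariances, and with $\varepsilon$ given in binary, is #P-hard.

*Proof.* It is #P-hard to calculate the volume of $\Gamma=\{x\in[0,1]^K:a\cdot x\le b\}$ for positive integers $a_k,b$ [16]. This volume is an integer multiple of $1/(K!\prod_ka_k)$. Write the $2K+1$ defining inequalities as $\ell_j(x)\le0$ with integer coefficients.

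Let $\xi$ be standard normal in $\mathbb R^K$ and let $0<\tau<1$. Put $Y_{j1}=\ell_j(\xi/\tau)$, and set all other coordinates to $1$. The expected hypervolume is $\mathbb E[Z^+]$, where $Z=\max_jY_{j1}$. Lowering all first coordinates by $t$ lowers this value by
$$\int_0^t\Pr[Z>s]\,ds=t\Pr[Z>0]+O(Kt^2),$$
because every $Y_{j1}$ has density at most $1$. Moreover,
$$\Pr[Z\le0]=(2\pi)^{-K/2}\tau^K\,\mathrm{Vol}(\Gamma)\,\big(1+O(K\tau^2)\big).$$
Choose $\tau$, then $t$, then $\varepsilon$ sufficiently small, each with polynomially many bits. Two instances then determine $\mathrm{Vol}(\Gamma)$. Normalizing the first objective costs only polynomially many further bits. ∎

## 8 Conclusion and Future Work

For independent normal predictions in a fixed number of objectives, the EHVI of a batch, or relative to a noisy front, can be calculated deterministically in time polynomial in the number of points and in the number of digits. The time is nearly linear for two objectives, and for every fixed number of objectives if all points have variances bounded away from zero. For $m\ge3$ and arbitrary variances the exponent is $m/2$, which is optimal for combinatorial algorithms under the clique hypothesis. For fixed squared exponential models with a positive nugget, the cost of a correlated batch grows more slowly than any power of $1/\varepsilon$.

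These results are asymptotic and concern additive error. The algorithms have not been implemented. Their logarithmic factors grow quickly with $m$, and the constants in Corollary 1 grow as the nugget decreases. The bi-objective case is the natural first candidate for an empirical comparison with sampling.

Two questions remain open here. The first is whether, for $m\ge3$, the bound for $n$ known and $q$ uncertain points can be lowered to $\tilde O(n^{m/3}+q^{m/2})$. The second is whether a subpolynomial dependence on $1/\varepsilon$, with polynomial dependence on $q$, is possible for correlated Gaussian process predictions without a nugget.

## References

[1] I. Hupkens, M. Emmerich and A. Deutz (2014). Faster computation of expected hypervolume improvement. arXiv:1408.7114.

[2] M. Emmerich (2005). *Single- and multi-objective evolutionary design optimization assisted by Gaussian random field metamodels.* Dissertation, TU Dortmund.

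[3] K. Yang, M. Emmerich, A. Deutz and T. Bäck (2019). Efficient computation of expected hypervolume improvement using box decomposition algorithms. *Journal of Global Optimization* 75, 3–34.

[4] J. Deng, J. Sun, Q. Zhang and H. Li (2025). Expected hypervolume improvement is a particular hypervolume improvement. *Proc. AAAI* 39(15).

[5] T. M. Chan (2013). Klee's measure problem made easy. *Proc. FOCS*, 410–419.

[6] S. Daulton, M. Balandat and E. Bakshy (2020). Differentiable expected hypervolume improvement for parallel multi-objective Bayesian optimization. *Proc. NeurIPS* 33.

[7] S. Daulton, M. Balandat and E. Bakshy (2021). Parallel Bayesian optimization of multiple noisy objectives with expected hypervolume improvement. *Proc. NeurIPS* 34.

[8] V. Grunert da Fonseca, C. M. Fonseca and A. O. Hall (2001). Inferential performance assessment of stochastic optimisers and the attainment function. *Proc. EMO*.

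[9] H. Yıldız, L. Foschini, J. Hershberger and S. Suri (2011). The union of probabilistic boxes: maintaining the volume. *Proc. ESA*.

[10] J. Fernández Goycoolea, L. H. Herrera, P. Pérez-Lantero and C. Seara (2026). Rectilinear convex hull of uncertain points. arXiv:2612.33493.

[11] T. M. Chan (2010). A (slightly) faster algorithm for Klee's measure problem. *Computational Geometry* 43(3), 243–250.

[12] L. Greengard and J. Strain (1991). The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing* 12(1), 79–94.

[13] V. Bentkus (1990). Smooth approximations of the norm and differentiable functions with bounded support in Banach space $\ell_\infty^k$. *Lithuanian Mathematical Journal* 30.

[14] A. Chkifa, A. Cohen and C. Schwab (2014). High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs. *Foundations of Computational Mathematics* 14, 601–633.

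[15] Z. W. Birnbaum (1942). An inequality for Mill's ratio. *Annals of Mathematical Statistics* 13, 245–246.

[16] M. E. Dyer and A. M. Frieze (1988). On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing* 17(5), 967–974.
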